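# Sharp Limits on Trading Measurements for Iterations in Stagewise Pursuits with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stagewise weak selection saves iterations at the price of a factor $\alpha^{-2}$ in the number of random measurements. We determine how far this exchange can be improved. The task is to find all but a vanishing fraction of the support of a $K$-sparse vector in $\mathbb R^N$, with non-zero magnitudes in $[1,R]$, from noiseless Gaussian measurements, using $T$ iterations that each apply the matrix and its adjoint once. For $K=N^{\theta+o(1)}$ with $0<\theta<1$, $R\ge2$, and $T$ and $\log R$ subpolynomial in $N$, we find the required number of measurements, including its leading constant. Its order is $K[L+R^{2/T}(1+L/T)]$, where $L=\log(N/K)$. The lower bound allows arbitrary adaptive matrix-vector products, exact arithmetic and unlimited computation. It is attained by a gradient pursuit with a residual based threshold and fully conjugate directions. When $R^{1/T}\to\infty$, stagewise weak conjugate gradient pursuit needs at least $(2-o(1))R^{2/T}KL$ measurements, which for fixed $T$ is asymptotically $T$ times the optimum.**

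***Index Terms*— Compressed Sensing, Stagewise Selection, Gradient Pursuit, Matrix-Vector Complexity, Lower Bounds.**

## I. Introduction

In large sparse recovery problems, the matrix $\Phi\in\mathbb R^{M\times N}$ is often available only through routines that apply $\Phi$ and $\Phi^\top$. Recovering a $K$-sparse vector $y$ from $x=\Phi y$ then consumes two resources: measurements and calls to these routines.

Blumensath and Davies [1] proposed a way to exchange one for the other. Their Stagewise Weak Conjugate Gradient Pursuit (SWCGP) selects every atom whose correlation with the residual is at least $\alpha$ times the largest one, and then takes one conjugate step. Their guarantee for random matrices [1, Theorem 5] asks for $M\gtrsim\alpha^{-2}K\log N$. Roughly speaking, the threshold falls by a factor $\alpha$ per iteration. Crossing a dynamic range $R$ in $T$ iterations therefore suggests $\alpha=R^{-1/T}$, and about $R^{2/T}K\log N$ measurements.

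We ask how much of this price belongs to the selection rule and how much every algorithm must pay. We consider Gaussian matrices and approximate support recovery, in the asymptotic regime (1) below. There we identify a threshold $M^\star$ below which every $T$-iteration decoder fails and above which a simple pursuit succeeds. In terms of $\alpha=R^{-1/T}$ and $L=\log(N/K)$,
$$M^\star\asymp KL\left(1+\frac{\alpha^{-2}}{\min\{T,L\}}\right).$$
We also find the leading constant, both for fixed and for growing $T$.

Several lines of earlier work bear on this question. Measurement bounds for Orthogonal Matching Pursuit are given in [4], [5], and stagewise weak pursuits are analysed under restricted isometry conditions in [6]. Iteration counts that depend on the coefficient magnitudes appear in [7], [8]. Takeuchi [9] derives state evolution and a reconstruction threshold for Bayesian message passing at sublinear sparsity, for a fixed coefficient distribution. All of these results concern particular algorithms.

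The closest lower bounds are those of Celentano, Montanari and Wu [10] and Montanari and Wu [11]. They prove that Bayesian message passing is optimal among first order methods with Lipschitz nonlinearities, for a fixed number of iterations, a fixed prior and $M$ proportional to $N$. Lower bounds for unrestricted matrix-vector algorithms are known for principal components [12] and linear systems [13]. Our lower bound covers unrestricted decoders, noiseless data, sublinear sparsity and a growing number of iterations, and we solve the resulting worst case problem over signals.

We borrow the orthogonalisation idea from [11] and the use of truncated likelihood ratios from [12]. Our hard signals have the block form of sparse superposition codes [14], where amplitudes are chosen to help a successive decoder. Here they are chosen to delay it.

### A. Paper Overview

Section II defines the decoders and pursuits. Section III states the threshold, and Section IV compares it with stagewise weak selection. Section V derives the general lower bound from two lemmas. The remaining proofs are in the appendices.

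### B. Notation

Norms without a subscript are Euclidean or spectral, and logarithms are natural. We write $\Pi_V$ and $\Pi_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement. The vector $g_\Gamma$ agrees with $g$ on $\Gamma$ and vanishes elsewhere, and $\Phi_\Gamma$ consists of the columns indexed by $\Gamma$. The support of $y$ is $S$, and
$$L=\log(N/K),\qquad \lambda=\frac1{2L}.$$
Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. Constants $C$ may depend on fixed parameters such as $\varepsilon$ and $\theta$.

## II. Decoders and Pursuits

Throughout, $\Phi$ has independent $\mathcal N(0,1/M)$ entries, $x=\Phi y$, and $M\ge K$. For a fixed $\theta\in(0,1)$ we assume
$$K=N^{\theta+o(1)},\qquad R\ge2,\qquad T+\log R=N^{o(1)}.\tag{1}$$
In particular $L\asymp\log N$. The class $\mathcal Y$ consists of the vectors with exactly $K$ non-zero entries, all with magnitude in $[1,R]$. The signal is chosen independently of $\Phi$.

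A *$T$-iteration decoder* receives $x$, applies $\Phi^\top$ to at most $T$ vectors and $\Phi$ to at most $T-1$ vectors, and returns an index set $\Gamma$. The products may come in any order. Each query, and the output, may be any measurable function of the earlier data and of independent randomness. The decoder knows all the parameters.

A stagewise gradient pursuit starts from $\hat y^{[0]}=0$, $r^{[0]}=x$ and $\Gamma^{[0]}=\emptyset$. Iteration $t$ computes $g^{[t]}=\Phi^\top r^{[t-1]}$, enlarges the index set, updates the estimate on this set, and puts $r^{[t]}=x-\Phi\hat y^{[t]}$. The *stagewise weak* rule [1] is
$$\Gamma^{[t]}=\Gamma^{[t-1]}\cup\{i:|g_i^{[t]}|\ge\alpha\|g^{[t]}\|_\infty\}.\tag{2}$$
We also use the residual based rule of Stagewise Orthogonal Matching Pursuit [3], in the form
$$\Gamma^{[t]}=\Gamma^{[t-1]}\cup\big\{i:|g_i^{[t]}|>(1+\varepsilon)\sqrt{2L/M}\,\|r^{[t-1]}\|\big\}.\tag{3}$$

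Let $V_t$ be the span of the restricted gradients $g^{[j]}_{\Gamma^{[j]}}$, $j\le t$. We consider two updates, both from [2].

- The *full update* minimises the residual norm over $V_t$. Each direction is then conjugate to all earlier ones.
- The *short update* minimises it over $\hat y^{[t-1]}+\operatorname{span}\{g^{[t]}_{\Gamma^{[t]}},\hat y^{[t-1]}-\hat y^{[t-2]}\}$, with $\hat y^{[-1]}=0$. This is the update of SWCGP.

Both need one new product with $\Phi$. Since the last update does not affect $\Gamma^{[T]}$, both give $T$-iteration decoders.

We use two standard facts.

**(F1)** [15] A standard Gaussian $a\times b$ matrix has largest singular value at most $\sqrt a+\sqrt b+u$. If $a\ge b$, its smallest singular value is at least $\sqrt a-\sqrt b-u$. Each bound fails with probability at most $e^{-u^2/2}$.

**(F2)** [16], [17] Suppose products with $\Phi$ and $\Phi^\top$ are requested in sequence, each query depending on the earlier answers and on variables independent of $\Phi$. Let $W$ and $U$ be the spans of the queries to $\Phi$ and $\Phi^\top$. Given those variables and all answers, $\Pi_U^\perp\Phi\Pi_W^\perp$ has the law of $\Pi_U^\perp\Phi'\Pi_W^\perp$ for an independent copy $\Phi'$.

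## III. The Measurement Threshold

With the convention $q_{T+1}=0$, define
$$\frac1{c_T(R)}=\min\Big\{\sum_{t=1}^Tq_t(1-q_{t+1}):\ 0<q_t\le1,\ \prod_{t=1}^Tq_t\ge R^{-2}\Big\}.\tag{4}$$
Let
$$\psi(s)=\begin{cases}e^{s/2}/s,&0<s\le1,\\ e^{1/(2s)},&s\ge1.\end{cases}$$
The threshold is
$$\boxed{\,M^\star=K\max\Big\{2L\,c_T(R),\ \ R^{2/T}\,\psi\Big(\frac T{2L}\Big)\Big\}.\,}\tag{5}$$

**Theorem 1 (Lower bound for all decoders).** *Assume (1) and fix $\delta>0$. There is $\gamma>0$ such that, if $M\le(1-\delta)M^\star$, then for every $T$-iteration decoder there is $y\in\mathcal Y$ with*
$$\mathbb P\big(|\Gamma\triangle S|\le\gamma K\big)\to0.$$
*This remains true if the decoder may apply $\Phi^\top$ to $N^{o(1)}$ vectors.*

**Theorem 2 (An optimal pursuit).** *Assume (1) and fix $\delta>0$. There is $\varepsilon>0$ such that, if $M\ge(1+\delta)M^\star$, then for each $y\in\mathcal Y$ the pursuit with rule (3) and the full update satisfies*
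$$|\Gamma^{[T]}\triangle S|\le CK/L$$
*with probability $1-o(1)$, uniformly in $y$. If $T=o(L)$, the same holds with the short update.*

### A. Special Cases

Put $q=R^{-2/T}$ and let $\Sigma$ be the sum in (4). The choices $q_t\equiv1$ and $q_t\equiv q$ give $\Sigma=1$ and $\Sigma\le Tq$. Conversely, by the arithmetic-geometric mean inequality,
$$\Sigma\ge\sum_tq_t\prod_{j>t}(1-q_j)=1-\prod_t(1-q_t)\ge1-(1-q)^T\ge\frac{Tq}{1+Tq}.$$
Hence
$$\max\{1,R^{2/T}/T\}\le c_T(R)\le1+R^{2/T}/T.\tag{6}$$
The bound $1-(1-q)^T$ is attained for $T\le2$, so that $c_1(R)=R^2$ and $c_2(R)=R^2/(2R-1)$. Since $\psi(s)\asymp\max\{1,1/s\}$, (6) gives the order of $M^\star$ stated in the introduction.

If $\Sigma<1$, the same inequality of means gives $\Sigma\ge Tq(1-\Sigma)^{1/T}$. Thus always $\Sigma\ge\min\{1-1/T,\,T^{1-1/T}q\}$. For $T\to\infty$ the threshold therefore has the closed form
$$M^\star\sim K\max\{2L,\ R^{2/T}\psi(T/(2L))\}.\tag{7}$$

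### B. The Underlying Recursion

Informally, an iteration with threshold $s$ sees the signal in noise of variance $\lambda s^2$. It misses the coefficients below $s$, and it estimates each of the others with squared error $\lambda s^2$. This suggests the residual energy
$$H(s)=\mathcal E(s)+\lambda s^2|A_s|,\qquad\text{where}\quad \mathcal E(s)=\sum_{|y_i|\le s}y_i^2,\quad A_s=\{i:|y_i|>s\}.$$
The function $H$ is non-decreasing and $H(s)\le Ks^2$. A hard signal places a group of coefficients just below each successive threshold. The next lemma optimises the sizes of these groups.

Given proportions $p_0,\dots,p_{T-1}\ge0$ that sum to one, write $P_t=\sum_{\ell<t}p_\ell$.

**Lemma 1.** *Assume (1).*

*(a) There are such proportions, levels $R=a_0\ge\dots\ge a_T\ge1$ and a number $c\ge1$ with $2cKL\sim M^\star$, such that*
$$c\,a_{t+1}^2\le\sum_{\ell=t}^{T-1}p_\ell a_\ell^2+\lambda P_ta_t^2,\qquad0\le t<T.\tag{8}$$

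*(b) Suppose that $2cKL\ge(1+\delta)M^\star$ for a fixed $\delta>0$, that $\beta>0$ and that $\beta T\to0$. Then, for large $N$ and every $y\in\mathcal Y$, the sequence*
$$a_0=R,\qquad cKa_{t+1}^2=H(a_t)+\beta Ka_t^2\tag{9}$$
*satisfies $a_T<1$.*

Lemma 1 is proved in Appendix I and Theorem 2 in Appendix II.

## IV. Stagewise Weak vs. Optimal Selection

Rule (2) responds only to the largest correlation. A small $\alpha$ admits too many wrong atoms on a flat signal, while a large $\alpha$ lets a few spikes use up all the iterations. No coefficient update avoids both failures.

**Theorem 3.** *Assume (1) and $R^{1/T}\to\infty$, and fix $\delta\in(0,1)$. Suppose that*
$$KL\le M\le(1-\delta)\,2R^{2/T}KL.$$
*For every $\alpha=\alpha_N\in(0,1]$ there is $y\in\mathcal Y$ such that, with high probability, rule (2) gives either $|\Gamma^{[1]}|>2K$ or $|\Gamma^{[T]}|\le T$. This holds for every update that keeps $\hat y^{[t]}$ supported on $\Gamma^{[t]}$, including exact orthogonal projection.*

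The proof is in Appendix III. Theorem 1 covers $M<KL$, so in this regime SWCGP needs at least $(2-o(1))R^{2/T}KL$ measurements. By (5) and (6),
$$\frac{2R^{2/T}KL}{M^\star}\asymp\min\{T,\ L,\ R^{2/T}\},$$
and the ratio tends to $T$ when $T$ is fixed. For $T=o(L)$, Theorem 2 shows that replacing (2) by (3) removes the whole loss, with no other change to SWCGP.

## V. Analysis of General Decoders

Exact arithmetic creates an obstacle. One product gives the exact equation $\langle\Phi^\top x,y\rangle=\|x\|^2$, which almost surely identifies $y$ within any fixed finite set. A lower bound therefore cannot use a discrete prior. We add a very small continuous perturbation, which limits the value of all such equations.

Let $Q=N^{o(1)}$ bound the total number of products, and assume $M\le M^\star$. Put $\Omega=NMR$ and $\eta=\Omega^{-3}$, so that $\log\Omega=N^{o(1)}$. Fix a set $J$ of $2Q+6$ coordinates and let
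$$y=y^\circ+\eta\zeta.\tag{10}$$
Here $y^\circ$ is random with $\|y^\circ\|\le R\sqrt K$, the vector $\zeta$ is uniform on the unit sphere of $\mathbb R^J$, and $y^\circ,\zeta,\Phi$ are independent. Below, $\xi$ denotes an independent standard Gaussian vector.

The first lemma says that a decoder whose queries to $\Phi$ stay far from the signal has little more information than one noisy copy of the signal.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. Consider a procedure that receives $x=\Phi y$, makes at most $Q$ products and returns an output $O$. Let $V$ be the span of its queries to $\Phi$. Let $E\ge1$ and $\sigma^2\le E/((1+\varepsilon)M)$. Then there is a randomised function $\tilde O$ of $y^\circ+\sigma\xi$ such that, for large $N$ and every measurable set $\mathcal B$,*
$$\mathbb P\big((y^\circ,O)\in\mathcal B,\ \operatorname{dist}(y^\circ,V)^2\ge E\big)\le\Omega^{C(Q+1)^2}\,\mathbb P\big((y^\circ,\tilde O)\in\mathcal B\big)+N^{-1/2}.$$

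The factor on the right is $\exp(N^{o(1)})$. The second lemma supplies probabilities small enough to absorb it. Put $m=\lfloor N/K\rfloor$.

**Lemma 3.** *Fix $\varepsilon\in(0,1/8)$ and $\gamma\in(0,1)$. Let $y'$ consist of $K'\ge N^{\theta/2}$ independent blocks of length $m$. Each block has one non-zero entry, at a uniform position, with an independent amplitude uniform on an interval $I\subset[a/2,a]$, where $a\le R$. Let $\sigma^2\ge\lambda$. Suppose that an index set $A$ and a subspace $V'$ of dimension at most $Q$ are computed from $y'+\sigma\xi$ and independent randomness. Then the following hold for large $N$, except with probability $e^{-K'/C}$.*

*(a) If $a^2\le2(1-\varepsilon)\sigma^2\log m$, then $\operatorname{dist}(y',V')^2\ge(1-\varepsilon)\|y'\|^2$. Moreover, $|A|>K'/\gamma$ or $|A\cap\operatorname{supp}y'|<\gamma K'$.*

*(b) If $|I|\ge\varepsilon\sigma\sqrt L$, then $\operatorname{dist}(y',V')^2\ge(1-2\varepsilon)\sigma^2K'$.*

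These lemmas are proved in Appendices IV and V.

*Proof of Theorem 1.* Take $c,p_\ell,a_\ell$ from Lemma 1(a). Fix $\varepsilon\in(0,1/13)$ so small that $M\le(1-12\varepsilon)2cKL$ for large $N$.

*The signal.* Choose $K$ disjoint blocks of length $m$. Let $J$ consist of one coordinate from each of $2Q+6$ blocks, and set $y^\circ=3/2$ on $J$. For $0\le\ell<T$, assign
$$K_\ell=\lceil(1-4\varepsilon)p_\ell K+\varepsilon K/T\rceil$$
further blocks to level $\ell$. Assign the remaining $K_T\ge2\varepsilon K$ blocks to level $T$.

Fill the blocks of level $\ell$ independently as in Lemma 3. Use an interval of length $\varepsilon a_\ell$ inside $[1,R]\cap[(1-\varepsilon)a_\ell,(1+\varepsilon)a_\ell]$, which exists because $R\ge2$. All other entries of $y^\circ$ are zero. The vector $y$ in (10) lies in $\mathcal Y$ and has the same support as $y^\circ$.

*The induction.* Let $V_t$ be the span of the first $t$ queries to $\Phi$, or of all of them if there are fewer. Put
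$$E_{t-1}=(1-7\varepsilon)cKa_t^2,\qquad\sigma_t^2=(1+4\varepsilon)\lambda a_t^2,\qquad1\le t\le T.$$
The bound on $M$ gives $\sigma_t^2\le E_{t-1}/((1+\varepsilon)M)$. Let $\mathcal D_t$ be the event $\operatorname{dist}(y^\circ,V_t)^2\ge E_t$. By (8), $\mathcal D_0$ always holds.

At noise level $\sigma_t$, every level $\ell\ge t$ satisfies the hypothesis of Lemma 3(a), because $(1+\varepsilon)^2/(1+4\varepsilon)<1-\varepsilon$ and $\log m\sim L$. Every level $\ell<t$ satisfies that of Lemma 3(b).

Let $1\le t<T$, and let $\tilde V$ be any subspace of dimension at most $Q$ computed from $y^\circ+\sigma_t\xi$. Apply Lemma 3 to the coordinate projection of $\tilde V$ onto each level, treating the other levels as independent randomness. Except with probability $\exp(-N^{\theta-o(1)})$, we obtain from (8) that
$$\operatorname{dist}(y^\circ,\tilde V)^2\ge(1-\varepsilon)^3\sum_{\ell\ge t}K_\ell a_\ell^2+(1-2\varepsilon)\sigma_t^2\sum_{\ell<t}K_\ell\ge E_t.$$
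Now stop the decoder just before its $t$-th product with $\Phi$, and let it output $V_t$. Lemma 2 gives $\mathbb P(\mathcal D_{t-1}\setminus\mathcal D_t)\le2N^{-1/2}$. Summing over $t$ shows that $\mathcal D_{T-1}$ holds with high probability.

*The output.* If $|\Gamma\triangle S|\le\varepsilon K$, then $|\Gamma|\le K_T/\varepsilon$ and $\Gamma$ contains at least half of the positions of level $T$. By Lemma 3(a), a set computed from $y^\circ+\sigma_T\xi$ achieves this with probability at most $e^{-K/C}$. Lemma 2, applied to the whole decoder with $E=E_{T-1}$, now gives $\mathbb P(|\Gamma\triangle S|\le\varepsilon K)\to0$. This is an average over $y$, so some $y\in\mathcal Y$ satisfies the same bound. ∎

## VI. Discussion and Conclusion

Under (1), the number of Gaussian measurements needed for approximate support recovery in $T$ iterations is $(1+o(1))M^\star$. Table I lists the main regimes.

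**Table I: Asymptotic value of the threshold**

| Regime | $M^\star/K$ |
|---|---|
| $T=1$ | $2LR^2$ |
| $T=2$ | $2LR^2/(2R-1)$ |
| $T$ fixed, $R\to\infty$ | $2LR^{2/T}/T$ |
| $T\to\infty$, $T\le2L$ | $2L\max\{1,\ R^{2/T}e^{T/(4L)}/T\}$ |
| $T\ge2L$ | $\max\{2L,\ R^{2/T}e^{L/T}\}$ |

The gain over rule (2) arises because a signal has only $K$ coefficients with which to obstruct $T$ thresholds. It stops growing at order $L$ because errors in the coefficients already found then dominate the residual.

Theorem 1 also rules out exact support recovery below $M^\star$, whereas Theorem 2 gives approximate recovery only. All the results are asymptotic and specific to Gaussian matrices. They do not conflict with the good performance of rule (2) in the experiments of [1]. The corresponding threshold for structured matrices remains open.

## Appendix I: Proof of Lemma 1

Put $n=\min\{T,\lfloor1/\lambda\rfloor\}$ and $\omega=(1-\lambda)^{-n(n-1)/(2T)}$. If $\lambda T\le1$, then $n=T$ and $\omega\sim e^{\lambda T/2}$. Otherwise $\lambda n\to1$ and $\omega\sim e^{1/(2\lambda T)}$. In both cases
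$$\omega\,(n^{-n}\lambda^{T-n})^{1/T}\ \sim\ \omega\,\frac{1+\lambda(T-n)}T\ \sim\ \lambda\psi(\lambda T).\tag{11}$$
We write $w_t=p_t+\lambda P_t$.

*(a)* We give one construction for each term in (5).

First, take a minimiser in (4) and put
$$c=c_T(R),\qquad a_t^2=q_ta_{t-1}^2,\qquad p_t=cq_{t+1}(1-q_{t+2}).$$
The $p_t$ sum to one. The sum $\sum_{\ell\ge t}p_\ell a_\ell^2$ telescopes to $ca_{t+1}^2$, so (8) holds.

Second, put $P_t=(t/n)(1-\lambda)^{t-n}$ for $t\le n$ and $P_t=1$ for $t\ge n$. This sequence is non-decreasing because $\lambda n\le1$. Since $w_t=P_{t+1}-(1-\lambda)P_t$, we have $w_t=(1-\lambda)^{t+1-n}/n$ for $t<n$ and $w_t=\lambda$ otherwise. Set
$$c=R^{2/T}\Big(\prod_{t<T}w_t\Big)^{1/T},\qquad a_{t+1}^2=w_ta_t^2/c.$$
Then $a_T=1$ and (8) holds. By (11), $2cKL\sim KR^{2/T}\psi(\lambda T)$. If $c\ge1$, the levels are non-increasing because $w_t\le1$.

Use the construction with the larger $c$. This value is at least $c_T(R)\ge1$.

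*(b)* We have $c\ge1+\delta$. Hence the ratios $q_t=a_t^2/a_{t-1}^2\le(1+\beta)/c$ are bounded away from one. Suppose that $a_T\ge1$ along a subsequence, so that $\prod_tq_t\ge R^{-2}$.

Define proportions by $P_t=|A_{a_t}|/K$ for $t<T$ and $P_T=1$. For $t\le T-2$,
$$\mathcal E(a_t)\le Kp_ta_t^2+\mathcal E(a_{t+1})\le Kp_ta_t^2+cKa_{t+2}^2.$$
Also $\mathcal E(a_{T-1})\le Kp_{T-1}a_{T-1}^2$. With $q_{T+1}=0$, (9) therefore gives
$$cq_{t+1}(1-q_{t+2})\le w_t+\beta,\qquad0\le t<T.\tag{12}$$
The right-hand sides sum to at most $1+(\lambda+\beta)T$. If $T$ is bounded along a further subsequence, (4) gives $c\le(1+o(1))c_T(R)$, a contradiction.

We may thus assume $T\to\infty$. Summing (12) gives $\sum_tq_t=o(T)$, and so $\prod_t(1-q_t)=e^{-o(T)}$. Multiplying the inequalities (12) then gives
$$c\le(1+o(1))R^{2/T}\Big(\prod_{t<T}(w_t+\beta)\Big)^{1/T}.$$
Let $u_t=(1-\lambda)^{\max\{n-1-t,0\}}$ for $0\le t<T$. These weights have geometric mean $1/\omega$, and
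$$\sum_tu_tw_t=\sum_tp_t\Big(u_t+\lambda\sum_{j>t}u_j\Big).$$
The bracket equals $1+\lambda(T-n)$ for $t<n$ and decreases afterwards. The inequality of means, applied to the numbers $u_t(w_t+\beta)$, yields
$$\Big(\prod_{t<T}(w_t+\beta)\Big)^{1/T}\le\omega\,\frac{1+\lambda(T-n)+\beta T}T.$$
By (11), $2cKL\le(1+o(1))M^\star$, again a contradiction. ∎

## Appendix II: Proof of Theorem 2

Fix $\varepsilon\in(0,1/8)$ with $(1+4\varepsilon)^4\le1+\delta$. Put
$$\sigma_t=\|r^{[t-1]}\|/\sqrt M,\qquad\rho_t=\sqrt{2L}\,\sigma_t,\qquad s_t=(1+4\varepsilon)\rho_t.$$
These sequences are non-increasing, and the threshold in (3) is $(1+\varepsilon)\rho_t$.

*1) Gaussian representation.* Let $W_t=V_t+\operatorname{span}\{y\}$. Choose orthonormal $u_1,\dots,u_T$ successively, with $r^{[t-1]}\in\operatorname{span}\{u_1,\dots,u_t\}$. Regard $y$ as the first query to $\Phi$. By (F2), after adding independent Gaussian components in $W_{t-1}$, we can write
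$$\Pi^\perp_{W_{t-1}}\Phi^\top u_t=M^{-1/2}\,\Pi^\perp_{W_{t-1}}G_t,$$
where the $G_t$ are the columns of a standard Gaussian $N\times T$ matrix $G$. The spaces $W_t$ are nested, so
$$\Pi^\perp_{W_{t-1}}g^{[t]}=\Pi^\perp_{W_{t-1}}h^{[t]},\qquad h^{[t]}=\sigma_tGb_t,\tag{13}$$
for some unit vector $b_t\in\mathbb R^T$. All the bounds below are uniform in $b_t$.

*2) A good event.* Let $k=\lceil K/(TL)^2\rceil$, and let $G_A$ consist of the rows indexed by $A$. We have $T=o(k)$, $\log(eN/k)\sim L$, $\log(eK/k)=o(L)$ and $Tk\log N=o(K)$. By (F1) and union bounds, the following hold with high probability.

1. If $|A|\le k$, then $\|G_A\|^2\le(2+o(1))kL$. If also $A\subset S$, then $\|G_A\|^2=o(kL)$.
2. Each of the at most $K+1$ sets $A_s$, $s\ge0$, satisfies $\|G_{A_s}\|\le\sqrt{|A_s|}+\sqrt k$.
3. If $|A|\le2Tk$, then $\|\Phi_{S\cup A}^\top\Phi_{S\cup A}-I\|\le C\sqrt{K/M}=o(1)$.

We work on this event. By item 1, the set
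$$B_t=\{i\notin S:|h_i^{[t]}|>(1+\varepsilon)\rho_t\}\cup\{i\in S:|h_i^{[t]}|>\varepsilon\rho_t\}$$
has fewer than $2k$ elements. The space $W_{t-1}$ is supported on $S\cup\Gamma^{[t-1]}$, so (13) gives $g_i^{[t]}=h_i^{[t]}$ outside that set. Hence every selected index lies in $S\cup B$, where $B=\bigcup_tB_t$ and $|B|\le2Tk$.

If a residual vanishes, item 3 shows that the estimate equals $y$. Nothing more is then selected, and the theorem follows. We therefore assume non-zero residuals.

Fix $t$. Drop it from $g,h,\sigma,\rho,s,\Gamma$, and put $e=y-\hat y^{[t-1]}$ and $W=W_{t-1}$. Since $e\in W$, (13) gives
$$g=e+h+w,\qquad w=\Pi_W(\Phi^\top\Phi-I)e-\Pi_Wh\in W.$$
Items 1–3 imply $\|h_{S\cup B}\|+\|w\|\le C\sqrt K\sigma$. We claim that
$$\|y_{A_s\setminus\Gamma}\|^2\le\beta Ks^2,\qquad\|r^{[t]}\|^2\le(1+4\varepsilon)\big(H(s)+\beta Ks^2\big),\tag{14}$$
with $\beta=CTk/K$ for the full update and $\beta=C/L$ for the short update.

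*3) The full update.* Let $z=\Pi^\perp_{V_{t-1}}y$. Optimality of the update gives $\sqrt M\sigma\le\|\Phi z\|\le2\|z\|$, so $\|w\|=o(\|z\|)$. Since $W=V_{t-1}\oplus\operatorname{span}\{z\}$, it follows that
$$g=\kappa z+h+v,\qquad\kappa=1+o(1),\quad v\in V_{t-1}.\tag{15}$$
In particular $g_i=\kappa y_i+h_i$ outside $\Gamma^{[t-1]}$.

An index in $A_s\setminus\Gamma$ therefore lies in $B_t$ and satisfies $\kappa|y_i|\le(1+\varepsilon)\rho+|h_i|$. By item 1, $\|y_{A_s\setminus\Gamma}\|^2\le Cks^2$. Also, a newly selected index outside $B_t$ has $|y_i|>\rho/\kappa>s/2$. The same holds at earlier iterations with larger $s$, so $\Gamma\subset A_{s/2}\cup B$. Hence
$$\|h_\Gamma\|^2\le(1+\varepsilon)\lambda s^2|A_{s/2}|+CTks^2\le(1+\varepsilon)\lambda\big(s^2|A_s|+4\mathcal E(s)\big)+CTks^2.$$

The space $V_{t-1}$ is supported on $\Gamma$. By (15), the vector $y-g_\Gamma/\kappa$ thus differs from $y_{\Gamma^c}-h_\Gamma/\kappa$ by an element of $V_{t-1}$. Optimality over $V_t$ and item 3 give
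$$\|r^{[t]}\|^2\le(1+o(1))\big(\|y_{\Gamma^c}\|^2+\|h_\Gamma\|^2\big).$$
Since $\|y_{\Gamma^c}\|^2\le\mathcal E(s)+Cks^2$ and $\lambda\to0$, this proves (14).

*4) The short update.* An index $i\in A_s\setminus\Gamma$ satisfies $|y_i|\le(1+\varepsilon)\rho+|h_i|+|w_i|$. If $i\notin B_t$, this forces $|w_i|\ge\varepsilon|y_i|$. Thus
$$\|y_{A_s\setminus\Gamma}\|^2\le C(ks^2+\|w\|^2)\le CKs^2/L.$$
The candidate $\hat y^{[t-1]}+g_\Gamma$ has error $y_{\Gamma^c}-(h+w)_\Gamma$, whose squared norm is at most $\mathcal E(s)+CKs^2/L$. Item 3 again gives (14).

*5) Conclusion.* Under the hypotheses of the theorem, $\beta T\to0$ in both cases. Put $c=M/(2KL(1+4\varepsilon)^3)$. By item 3 and (14),
$$cKs_1^2\le\|y\|^2=H(R),\qquad cKs_{t+1}^2\le H(s_t)+\beta Ks_t^2.$$
Since $H$ is non-decreasing, $s_t$ is bounded by the sequence (9). As $2cKL\ge(1+4\varepsilon)M^\star$, Lemma 1(b) gives $s_T<1$, so $A_{s_T}=S$. By the first inequality in (14), at most $\beta K$ indices are missed. At most $2Tk$ are wrongly selected. Both numbers are $O(K/L)$. ∎

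## Appendix III: Proof of Theorem 3

Put $b=R^{-1/T}$ and $\nu=\sqrt{2KL/M}$. Then $b\to0$, $\nu\le\sqrt2$ and $b\le(1-\delta/2)\nu$. For a fixed vector $v$, Bernstein's inequality and a union bound give
$$\|(\Phi^\top\Phi-I)v\|_\infty\le C\nu\|v\|/\sqrt K\tag{16}$$
except with probability $N^{-2}$. Let $\alpha_0=\min\{(1-\delta/4)\nu,\ \sqrt b+1/L\}$, which tends to zero.

*Case $\alpha\le\alpha_0$.* Let $y$ have $K$ entries equal to one. By (16), the first threshold is at most $\alpha_0(1+C\nu)\le(1-\delta/5)\nu$. Given $x$, the correlations outside $S$ are independent centred Gaussians of variance $\|x\|^2/M$, which is $(1+o(1))\nu^2/(2L)$ with high probability. Each exceeds $(1-\delta/5)\nu$ with probability $\exp(-((1-\delta/5)^2+o(1))L)$. The number that do so is binomial with mean at least $KN^{1/C}$. Hence $|\Gamma^{[1]}|>2K$ with high probability.

*Case $\alpha>\alpha_0$.* The definition of $\alpha_0$ gives, for large $N$,
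$$b\le(1-\delta/4)\alpha,\qquad\nu\,(b+T/\sqrt K)=o(\alpha).$$
Let $y_j=Rb^{j-1}$ for $j\le T$, $y_j=1$ for $T<j\le K$, and $y_j=0$ otherwise. Apply (16) to the first $T$ coordinate vectors and to the indicator of $\{T+1,\dots,K\}$.

Suppose that $t\le T$ and $\Gamma^{[t-1]}\subset\{1,\dots,t-1\}$. Put $e=y-\hat y^{[t-1]}$ and $\rho=\max_{j\le T}|e_j|$, so that $\rho\ge y_t\ge1/b$. By linearity,
$$\|g^{[t]}-e\|_\infty\le C\nu(T\rho/\sqrt K+1)=o(\alpha)\rho.$$
The threshold is thus at least $(1-o(1))\alpha\rho$. Every $i>t$ has $|g_i^{[t]}|\le(b+o(\alpha))\rho$, which is smaller. By induction, $\Gamma^{[T]}\subset\{1,\dots,T\}$. ∎

## Appendix IV: Proof of Lemma 2

We may fix the procedure's random seed.

*1) Normal form.* Let $V$ and $U$ denote the current spans of the queries to $\Phi$ and $\Phi^\top$. By linearity, each query may be taken to be a unit vector orthogonal to the corresponding span. The new information in an answer is
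$$f=\Pi_U^\perp\Phi v\qquad\text{or}\qquad b=\Pi_V^\perp\Phi^\top u,$$
since the rest is determined by earlier answers.

We insert extra queries to $\Phi^\top$: one at $x/\|x\|$ at the start, and one at $f/\|f\|$ after each product with $\Phi$. This leaves $V$ unchanged and gives at most $2Q+2$ steps, including the receipt of $x$. Before each of the procedure's own queries, $U$ contains $x$ and $\Phi V$.

Let $z=\Pi_V^\perp y$, and let $z'=z-\langle z,v\rangle v$ be its value after a query $v$ to $\Phi$. Apply (F2) with $W=V+\operatorname{span}\{y\}$, and note that $\|\Pi_W^\perp v\|=\|z'\|/\|z\|$. Given $y$ and the past, we obtain
$$x=\|y\|\chi\omega,\qquad f=\frac{\|z'\|}{\|z\|}\chi\omega,\qquad b=\mu z+\Pi_z^\perp G.\tag{17}$$
The following variables are drawn independently at each step: $\omega$ is uniform on the unit sphere of $U^\perp$, $M\chi^2$ is chi-squared with $M-\dim U$ degrees of freedom, and $G\sim\mathcal N(0,I/M)$ in $V^\perp$. The gain is $\mu=\langle\Phi z,u\rangle/\|z\|^2$.

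For the procedure's own queries $\mu=0$, since $\Phi z\in U$. For the first inserted query, $\mu^2=\chi^2/\|y\|^2$. For the query inserted after $v$, we have $\langle\Phi z',u\rangle=-\langle z,v\rangle\|f\|$, and hence
$$\mu^2=\chi^2\big(\|z'\|^{-2}-\|z\|^{-2}\big),$$
with $\chi$ taken from the preceding step. These terms telescope, so at all times
$$\sum\mu^2\le\frac{\max\chi^2}{\operatorname{dist}(y,V)^2}.\tag{18}$$

*2) Averaging over the perturbation.* Given $y$, the vector $b$ lies on a hyperplane. We show that averaging over $\zeta$ gives it a density.

Let $F$ be the subspace of $\mathbb R^J$ orthogonal to $y^\circ$ and to all vectors $v$ and $b$ so far. Its dimension $d$ satisfies $4\le d\le M$. Put $w=\Pi_Fy=\Pi_Fz$, and let $\mathcal F$ be the $\sigma$-field generated by $y^\circ$, the history and $y-w$. These fields increase with time. The radius $\varrho=\|w\|$, the norm $\|z\|$ and the gain $\mu$ of an upcoming query are $\mathcal F$-measurable.

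We claim that, given $\mathcal F$, the vector $w$ is uniform on the sphere of radius $\varrho$ in $F$. This holds initially, and the law of $x$ depends only on $\|y\|$. At a query $v$, first reveal $\langle v,w\rangle$, which leaves a uniform point on a smaller sphere. By (17), the law of $f$ then depends only on revealed quantities, so the claim persists.

Consider a query $u$, and condition on $\mathcal F$. The variable $X=\langle G,z\rangle$ is $\mathcal N(0,\|z\|^2/M)$ and is independent of $w$. The pair $(w,b)$ has the law of $(w,G)$ given $X=\mu\|z\|^2$. Let $\varphi_G$ and $\varphi_X$ be the densities of $G$ and $X$. For fixed $b$, let $\pi_b$ be the density of $\langle b,w\rangle$. The formula for a coordinate of a uniform point on a sphere gives
$$\pi_b\le\frac{\sqrt{d/(2\pi)}}{\varrho\|\Pi_Fb\|}.$$

By Bayes' rule, given $X=s$, the vector $G$ has density
$$\varphi_G(b)\,\pi_b(s-\langle b,z-w\rangle)/\varphi_X(s).$$
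Given also $G=b$, the vector $w$ is uniform on the section of its sphere where $\langle b,z\rangle=s$. This description is valid for every $s$. Indeed, both descriptions of the joint law are weakly continuous in $s$, by dominated convergence: $\pi_b$ is continuous for $d\ge4$, and $1/\|\Pi_FG\|$ is integrable. This proves the claim.

It also shows that the density of $b$ given $\mathcal F$ is at most
$$\frac{\|z\|}{\varrho\|\Pi_Fb\|}\,\varphi_G(b)\,e^{M\mu^2\|z\|^2/2}.\tag{19}$$
With $z^\circ=\Pi_V^\perp y^\circ$, this density vanishes unless
$$\big|\langle b,z^\circ\rangle-\mu\|z\|^2\big|\le\eta\|b\|.\tag{20}$$

*3) Truncation.* Call a run *regular* if the following conditions hold at every step where they apply.

- $\chi^2\le1+\varepsilon/2$ and $\|b\|\le\Omega$.
- The projection of $b$ onto $F\cap w^\perp$ has norm at least $\Omega^{-2}$.
- Each reduction of $F$, including the initial one from $\mathbb R^J$, multiplies $\varrho$ by at least $\Omega^{-3}$.

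At each step, a first failure has probability $O(1/N)$. For the first condition, use the chi-squared tail bound, the inequality $|\mu|\|z\|\le\max\chi$, and Markov's inequality for $\|G\|^2$. For the second, the projection is $\mathcal N(0,I/M)$ in $F\cap w^\perp$, because this space is orthogonal to $z$. When $F$ is reduced by a vector $b$, the radius is multiplied by the sine of the angle between $w$ and $\Pi_Fb$, so the third condition follows from the first two. For the other reductions, it follows from the density bound for a spherical coordinate.

A run is therefore regular except with probability $N^{-1/2}$. As long as it is regular and $\operatorname{dist}(y^\circ,V)^2\ge E$, we have, using (18),
$$\tfrac12\le\|z\|\le\Omega,\qquad\varrho\ge\Omega^{-C(Q+1)},\qquad\sum\mu^2\le p:=\frac{1+\varepsilon}E\le2.\tag{21}$$

*4) A reference experiment.* Run the procedure on artificial answers. Give $x$ and each $f$ a uniform direction in $U^\perp$ and a length uniform on $[0,2\Omega]$. At a query to $\Phi^\top$, draw $\tilde\mu$ uniformly from $\Omega^{-2}\mathbb Z\cap[-2,2]$ and return $b=\tilde\mu z^\circ+G$. Abort, with a default output, if $\sum\tilde\mu^2$ would exceed $p$. Call the output $\tilde O$.

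In the true experiment, append to the history the value $\tilde\mu$ obtained by rounding $\mu$ towards zero on this grid. Under (21), these values never trigger the abort. We now compare the two transition laws on regular runs with $\operatorname{dist}(y^\circ,V)^2\ge E$.

The density of $\chi$ is at most $\sqrt M$. By (17) and (21), the true laws of $x$ and $f$ are therefore at most $\Omega^C$ times their reference laws.

The reference density of $b$ given $\tilde\mu$ is
$$\varphi_G(b)\exp\big(M\tilde\mu\langle b,z^\circ\rangle-M\tilde\mu^2\|z^\circ\|^2/2\big).$$
By (20) and $\|z-z^\circ\|\le\eta$, the exponent is at least
$$\tfrac12M\mu^2\|z\|^2-\tfrac12M(\mu-\tilde\mu)^2\|z\|^2-6M\eta\Omega\ \ge\ \tfrac12M\mu^2\|z\|^2-1.$$
The grid has at most $5\Omega^2$ points. By (19) and (21), the true law of $(\tilde\mu,b)$ given $\mathcal F$, restricted to these runs, is at most $\Omega^{C(Q+1)}$ times its reference law.

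The reference transitions depend only on $y^\circ$ and the history. Taking conditional expectations from the last step back to the first therefore multiplies these bounds. This gives the inequality of the lemma.

*5) Simulation.* It remains to generate the reference experiment from $y^\circ+\sigma\xi$. Since $\sigma^2\le1/(Mp)$, adding noise produces $Z=y^\circ+(Mp)^{-1/2}\xi'$ with $\xi'$ standard Gaussian. Join $0$ to $pZ$ by an independent Brownian bridge on $[0,p]$ with variance parameter $1/M$. Given $y^\circ$, the resulting path is a Brownian motion with drift $y^\circ$.

Its increment over the next unused interval of length $\tilde\mu^2$, divided by $\tilde\mu$, is $\tilde\mu y^\circ$ plus fresh $\mathcal N(0,I/M)$ noise. Projecting onto $V^\perp$ gives the required answer. When $\tilde\mu=0$, use independent noise. The total length used is at most $p$, and no other answer involves $y^\circ$. ∎

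## Appendix V: Proof of Lemma 3

*(a)* Reveal the amplitudes. In a single block, let $s$ be the amplitude divided by $\sigma$, so that $s^2\le2(1-\varepsilon)\log m$. The log likelihood ratio of the true position against pure noise has law $\mathcal N(s^2/2,s^2)$. It exceeds $(1-\varepsilon/2)\log m$ with probability at most $m^{-\varepsilon^2/16}$. Changing measure on the complementary event shows that any guess of the position is correct with probability at most
$$m^{-\varepsilon/2}+m^{-\varepsilon^2/16}\le2m^{-\varepsilon^2/16}=:\pi_0.$$

The posterior factorises over the blocks. Guessing all positions in $j=\lceil\gamma K'\rceil$ specified blocks therefore succeeds with probability at most $\pi_0^j$. There are at most $2^{K'}$ choices of blocks. A list of size at most $K'/\gamma$ has at most $2^{K'/\gamma}$ subsets, which we enumerate in a fixed order. Such a list thus contains $j$ true positions with probability at most $2^{(1+1/\gamma)K'}\pi_0^j\le e^{-K'}$. This proves the second assertion, for every fixed $\gamma$.

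Now suppose that $\|\Pi_{V'}y'\|^2>\varepsilon\|y'\|^2$, and put $\gamma_0=\sqrt\varepsilon/8$. The unit sphere of $V'$ has a $1/2$-net with at most $5^Q$ points. One of them satisfies
$$\langle v,y'\rangle\ge\tfrac12\|\Pi_{V'}y'\|\ge2\gamma_0a\sqrt{K'}.$$
The list $A_v=\{i:|v_i|>\gamma_0/\sqrt{K'}\}$ has at most $K'/\gamma_0^2$ elements, and
$$\langle v,y'\rangle\le a\big(\gamma_0\sqrt{K'}+|A_v\cap\operatorname{supp}y'|^{1/2}\big).$$
Hence $A_v$ contains at least $\gamma_0^2K'$ true positions. By the bound for lists, this has probability at most $5^Qe^{-K'}$.

*(b)* Reveal the positions and restrict to those coordinates. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For real $z$ and $v$,
$$\int_I\varphi_\sigma(z-u)\,e^{-\varepsilon(u-v)^2/(2\sigma^2)}\,du\le\min\Big\{(1+\varepsilon)^{-1/2},\ \int_I\varphi_\sigma(z-u)\,du\Big\}.$$
The right-hand side does not depend on $v$. Its integral over $z$ is at most $|I|(1+\varepsilon)^{-1/2}+\sigma$, using the first bound on $I$ and the second outside it.

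Multiply over the coordinates and apply Markov's inequality. Every estimator $\hat y$ then satisfies
$$\mathbb P\big(\|\hat y-y'\|^2\le(1-\varepsilon)\sigma^2K'\big)\le\Big[e^{\varepsilon(1-\varepsilon)/2}\Big((1+\varepsilon)^{-1/2}+\frac\sigma{|I|}\Big)\Big]^{K'}\le e^{-\varepsilon^2K'/5}$$
for large $N$, since $\sigma/|I|\to0$.

The ball of radius $R\sqrt{K'}$ in $V'$ has a net of mesh $\varepsilon\sigma\sqrt{K'}/2$ with at most $(1+4R/(\varepsilon\sigma))^Q=\exp(N^{o(1)})$ points. If $\operatorname{dist}(y',V')^2<(1-2\varepsilon)\sigma^2K'$, one of these points has squared error at most $(1-\varepsilon)\sigma^2K'$. A union bound completes the proof. ∎
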